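# Coordinated survey schemes for stochastic gradient descent: a fourth-order rate and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient of an empirical risk is estimated from a fresh survey sample at each iteration, well-chosen inclusion probabilities reduce the optimization error by a constant factor. The error remains of order $1/B$ after $B$ gradient evaluations. This paper determines how much more can be gained when successive samples may depend on one another. For generalized linear models, we construct a scheme under which the same Horvitz-Thompson recursion, without momentum, averaging or control variates, has asymptotic excess risk $O(N^2/B^4)$ on a population of size $N$. It uses one auxiliary number per unit, the curvature of its loss. We then prove that $N^2/B^4$ is the optimal order for this information, even among schemes with variable step sizes, mini-batches and general nonnegative weights. Without auxiliary information, the optimal order is $1/B^2$.

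## 1. Introduction

Sampling with unequal probabilities is the survey statistician's standard way of exploiting information known for a whole population. Clémençon, Bertail, Chautru and Papa [4] brought it to stochastic gradient descent (SGD). Their Horvitz-Thompson gradient descent (HTGD) draws a new sample at each step, with inclusion probabilities driven by auxiliary variables. They prove a central limit theorem and find the Poisson design with the smallest asymptotic variability. The gain is in the constant, since the excess risk is of the order of the learning rate whenever the limit is nondegenerate. Repeated surveys, however, are often *coordinated*, meaning that each sample is selected in view of the earlier ones [2].

With equal probabilities, coordination has been studied at length under the name of shuffling. For fixed $N$ it yields the rate $B^{-2}$, see [8, 15]. Reversing every other pass [14] or choosing the order from past gradients [11] improves the dependence on $N$ but keeps this exponent. For constant step sizes, no choice of permutations beats it over all smooth strongly convex problems [3, 14]. Higher orders have been reached by modifying the recursion. Shaw and Whalley [16] obtain a mean squared error of fourth order in the step size by combining reversal with momentum, and explain why reversal alone does not suffice. Extrapolation between two runs is used in [7].

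The goal of this article is to show that, once samples are coordinated, auxiliary information improves the *exponent*, and to find by how much. For least squares, the picture is the following.

| Samples | Auxiliary information | Excess empirical risk |
|---|---|---|
| Fresh Poisson samples [4] | All gradients and the Hessian | $1/B$ |
| Coordinated | None | $1/B^2$ |
| Coordinated | One curvature per unit | $N^2/B^4$ |

The last line is the main result. Its upper bound extends to generalized linear models, including the logistic regression example of [4]. Its lower bound matches it in both $N$ and $B$, with no logarithmic loss. Unlike the bounds of [3, 14, 15], it allows varying step sizes, unequal weights and mini-batches, although it restricts what the design may know about the data. The same proof gives the lower bound in the second line.

Several ingredients are borrowed. Reversal is Strang's symmetrization [18], used for SGD in [13, 14, 16]. The bias vector to be cancelled appears in [8]. Probabilities proportional to curvature are a classical way to improve conditioning [19], and [12] duplicates units within a shuffled pass for that purpose. Our rounding rule is first-order sigma-delta quantization, see [5]. What appears to be new in the upper bound is that these probabilities cancel the bias exactly. The lower bound is akin to the order barrier for splitting methods with positive coefficients [17, 20]. That barrier concerns the local error in approximating a flow and does not bound the distance of an iterate to a minimizer. Our proof uses a quadratic change of variable of the kind found in obstructions to controllability [1].

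Section 2 sets out the framework and section 3 describes the algorithm. The limit theorems and the lower bound are stated in section 4 and illustrated in section 5. Proofs are given in the two appendices.

## 2. Theoretical background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the $\ell_1$ norm and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. As in [4], the data are fixed and the number of iterations tends to infinity.

### 2.1. $M$-estimation and the HTGD recursion

Given data $Z_1,\dots,Z_N$ and a loss $\psi$, write $\psi_i(\theta)=\psi(Z_i,\theta)$ for $\theta\in\mathbb R^q$, and $\widehat L_N=N^{-1}\sum_i\psi_i$. At a stationary point $\theta^*$ of $\widehat L_N$, set
$$g_i=\nabla\psi_i(\theta^*),\qquad H_i=\nabla^2\psi_i(\theta^*),\qquad H=\frac1N\sum_iH_i ,$$
so that $\sum_ig_i=0$. The excess risk is $\mathcal R(\theta)=\widehat L_N(\theta)-\widehat L_N(\theta^*)$. If the sample $S_t\subset\{1,\dots,N\}$ has inclusion probabilities $\pi_i(t)$, the HTGD step is
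$$\theta(t+1)=\theta(t)-\frac{\gamma(t)}N\sum_{i\in S_t}\frac{\nabla\psi_i(\theta(t))}{\pi_i(t)}.\tag{1}$$
The design may use auxiliary fields $W_i(\theta)$, taken here to be positive scalars.

**Example 1** (Generalized linear models). Let $\psi_i(\theta)=\varphi_i(x_i^T\theta)$, with $\varphi_i''>0$ and $x_i\ne0$. The *curvature* of unit $i$ is
$$W_i(\theta)=\operatorname{Tr}\nabla^2\psi_i(\theta)=\varphi_i''(x_i^T\theta)\,\|x_i\|^2 .\tag{2}$$
For least squares, $\psi_i(\theta)=\frac12(x_i^T\theta-Y_i)^2$ and $W_i=\|x_i\|^2$.

### 2.2. Coordinated survey schemes

The lower bound covers the more general recursion
$$\theta(t+1)=\theta(t)-\sum_{i=1}^Na_i(t)\nabla\psi_i(\theta(t)),\qquad a_i(t)\ge0 .\tag{3}$$
Here the sample is $S_t=\{i:a_i(t)>0\}$, and the cost of $T$ iterations is $B(T)=\sum_{t<T}|S_t|$.

A *scheme* specifies the weights and, for each budget $B$, an output time $T_B$ with $B(T_B)\le B$. It is *blind* if these choices depend only on a random seed. It is *curvature-based* if they may also depend on the values (2) at the current and past iterates. The dependence between samples is unrestricted.

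## 3. Reflected Horvitz-Thompson gradient descent

The algorithm runs (1) in cycles, each made of a list of samples followed by its mirror image. Cycle $k$ starts at time $t_k$.

> **Reflected HTGD algorithm**
>
> (Input.) Fields $W_i$, an integer $K\ge1$, and constants $\gamma_0,\tau>0$.
>
> 1. (Initialization.) Choose $\theta(0)$. Set $t_0=0$ and $c_{0,i}=0$ for all $i$.
>
> 2. (Cycles.) For $k=0,1,\dots$
>
>    (a) Compute the targets $w_{k,i}=\min\{K,\ W_i(\theta(t_k))/\min_jW_j(\theta(t_k))\}$.
>
>    (b) Let $m_{k,i}=\lfloor w_{k,i}\rfloor$ if $c_{k,i}\le0$, and $m_{k,i}=\lceil w_{k,i}\rceil$ otherwise. With $M_k=\sum_im_{k,i}$, set
>    $$c_{k+1,i}=c_{k,i}+\Big(\frac{M_k}N\Big)^2\Big(\frac1{m_{k,i}}-\frac1{w_{k,i}}\Big).$$
>
>    (c) List each unit $i$ exactly $m_{k,i}$ times, in uniformly random order. Append the same list reversed.
>
>    (d) Run (1) through these $2M_k$ samples of size one, with $\pi_i=m_{k,i}/M_k$ and learning rate $\gamma_k=\gamma_0/(t_k+\tau)$. Set $t_{k+1}=t_k+2M_k$.
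>
> (Output.) The iterate at the end of the last completed cycle.

Given the past at time $t_k$, each sample of the cycle has inclusion probabilities exactly $m_{k,i}/M_k$. We have $N\le M_k\le KN$ and $1/(N\pi_i)\le K$. Each increment of a counter is at most $K^2$ in absolute value and opposes the sign of the counter, so $|c_{k,i}|\le K^2$. For $K=1$, the algorithm is the FlipFlop reshuffling of [14].

**Remark 1** (Computational cost). The $N$ auxiliary values are computed once per cycle, that is, once for at least $2N$ gradient evaluations. The memory is $O(N)$ for fixed $K$, and no gradient is stored.

## 4. Main results

We first identify the right inclusion probabilities, then establish the rate they achieve, and finally show that this rate is optimal.

### 4.1. The drift of a reflected cycle

Consider any samples $S_1,\dots,S_M$. Let $\pi_i>0$ be the fraction of them containing $i$, and $\pi_{i,j}$ the fraction containing both $i$ and $j$.

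**Proposition 1** (Drift). *Suppose that the $\psi_i$ are $\mathcal C^3$ near $\theta^*$. Started at $\theta^*$ and run through $S_1,\dots,S_M,S_M,\dots,S_1$ with learning rate $\gamma$, recursion (1) ends at $\theta^*-M\gamma^2\mu_\pi+O(\gamma^3)$, where*
$$\mu_\pi=\frac1{N^2}\sum_{i,j}\Big(\frac{\pi_{i,j}}{\pi_i\pi_j}-1\Big)H_ig_j .$$

This is the Horvitz-Thompson variance formula with $H_ig_j$ in place of $g_ig_j^T$. Its diagonal terms are vectors, and they can cancel. For samples of size one, $\mu_\pi=N^{-2}\sum_iH_ig_i/\pi_i$. Probabilities proportional to $W_i$ therefore remove the drift if and only if
$$\sum_{i=1}^N\frac{H_ig_i}{W_i(\theta^*)}=0 .\tag{4}$$
By analogy with [6], we call (4) the *calibration equation*.

In Example 1 we have $H_ig_i=W_i(\theta^*)g_i$, so (4) reduces to $\sum_ig_i=0$. Curvatures are thus calibrated on every dataset, whether or not the model is well specified. For a general loss, positive solutions of (4) exist exactly when $0$ lies in the relative interior of the convex hull of the $H_ig_i$, but they may be costly to find.

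### 4.2. Limit theorems

**Assumption 1.** Each $\psi_i$ is nonnegative and has a Lipschitz gradient. The function $\widehat L_N$ tends to infinity at infinity and has finitely many stationary points.

**Theorem 1** (Consistency). *Under Assumption 1, every trajectory of the reflected HTGD algorithm converges to a stationary point of $\widehat L_N$.*

The rate depends only on local conditions at the limit $\theta^*$.

**Assumption 2.** The $\psi_i$ are $\mathcal C^3$ near $\theta^*$, and their derivatives of orders one to three at $\theta^*$ have norm at most $\Lambda$. Moreover, $H\succeq lI$ for some $l>0$.

**Assumption 3.** The $W_i$ are Lipschitz near $\theta^*$, satisfy (4), and obey $\max_iW_i(\theta^*)<K\min_iW_i(\theta^*)$.

**Theorem 2** (Fourth-order rate). *Suppose that Assumption 2 holds and that $\gamma_0>2/l$. The following statements hold almost surely on the event $\{\theta(t)\to\theta^*\}$.*

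*(i) Under Assumption 3,*
$$\limsup_{k\to\infty}\ t_k^4\,\mathcal R(\theta(t_k))\le CN^2,$$
*where $C$ depends only on $K,\Lambda,l$ and $\gamma_0$.*

*(ii) With equal probabilities, that is $K=1$,*
$$t_k\,(\theta(t_k)-\theta^*)\longrightarrow-\gamma_0\,(H-I/\gamma_0)^{-1}\frac1{2N}\sum_iH_ig_i .$$

Here $t_k$ is also the number of gradients evaluated. Statement (ii) is the counterpart of the bias formula of [8] and is included for comparison. It shows that equal probabilities give an excess risk of exact order $t_k^{-2}$ unless $\sum_iH_ig_i=0$.

### 4.3. The Poisson case

The same exponent can be reached with every sample Poisson distributed. If $\pi_{i,j}=\pi_i\pi_j$ for $i\ne j$, then $\mu_\pi=N^{-2}\sum_i(1/\pi_i-1)H_ig_i$. It is now the *odds* of inclusion that should be proportional to $W_i$.

Fix $\kappa>0$, which tunes the expected sample size, and a prime $n\ge N$. Replace steps (a) to (c) by the following.

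- Let $w_{k,i}=\max\{1/n,\ W_i/(W_i+\kappa)\}$, evaluated at $\theta(t_k)$.
- Obtain $\pi_{k,i}$ by rounding $w_{k,i}$ to a multiple of $1/n$, downwards if $c_{k,i}\le0$ and upwards otherwise. Set $c_{k+1,i}=c_{k,i}+1/\pi_{k,i}-1/w_{k,i}$.
- Draw $U_1,\dots,U_N$ independently and uniformly in $\{0,\dots,n-1\}$. List the $M_k=n^2$ samples
$$S_{a,b}=\{i:\ (U_i+a+bi)\bmod n<n\pi_{k,i}\},\qquad 0\le a,b<n,$$
and append the same list reversed.

Step (d) then uses these samples and the probabilities $\pi_{k,i}$.

**Proposition 2** (Poisson samples). *Given the past at time $t_k$, each sample of cycle $k$ follows the Poisson design with probabilities $\pi_{k,i}$. Theorem 1 remains valid. Suppose in addition that Assumptions 2 and 3 hold, that $\gamma_0>2/l$, and that $n>1+\kappa/\min_iW_i(\theta^*)$. Then $\mathcal R(\theta(t_k))=O(t_k^{-4})$ almost surely on $\{\theta(t)\to\theta^*\}$.*

### 4.4. A lower bound for coordinated schemes

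Let $N$ be a multiple of $8$. Denote by $\mathcal C_N$ the class of least squares datasets in $\mathbb R^3$ such that
$$0.9\le\|x_i\|^2\le1,\qquad |Y_i|\le1,\qquad H\succeq I/8,\qquad\|\theta^*\|\le1 .$$
All recursions start at $\theta(0)=0$.

The hard instances form finite subfamilies $\mathcal F(\beta)\subset\mathcal C_N$, for $\beta\in\{1,\,0.9\}$. Let $e_1,e_2,e_3$ be the canonical basis and set
$$(p_1,p_2)=(3/4,\,1/4),\qquad(r_1,r_2)=(1/3,\,-1),\qquad(\beta_1,\beta_2)=(\beta,1).$$
The *main dataset* contains, for each $j\in\{1,2\}$ and $s\in\{-1,1\}$, exactly $p_jN/2$ units with
$$x=\frac{\beta_je_j+se_3}{\sqrt2},\qquad Y=\frac{s\,r_j}{\sqrt2}.\tag{5}$$
The *diagonal dataset* contains $N/4$ units $(e_1,1)$, $N/4$ units $(e_2,0)$ and $N/2$ units $(e_3,0)$. The family $\mathcal F(\beta)$ consists of the diagonal dataset and all relabellings of the main dataset.

Given $\nu>0$, call a sequence of weights *admissible* if $\sum_ia_i(t)\le1/2$ and $|S_t|\le\nu N$ for all $t$. The first condition prevents overshooting. The second excludes full gradient descent and samples close to it in size.

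**Theorem 3** (Lower bound). *There are absolute constants $\nu,c_0>0$ with the following property. Take any deterministic admissible weights for which (3) converges to the minimizer on every dataset of $\mathcal F(\beta)$. Then*
$$\liminf_{T\to\infty}\ B(T)^4\max_{\mathcal F(1)}\mathcal R(\theta(T))\ge c_0N^2\qquad\text{if }\beta=1,$$
$$\liminf_{T\to\infty}\ B(T)^2\max_{\mathcal F(0.9)}\mathcal R(\theta(T))\ge c_0\qquad\text{if }\beta=0.9 .$$

The weights need not be periodic, monotone or unbiased. The bounds hold at all large times, so they cannot be avoided by a favourable choice of output times.

On $\mathcal F(1)$ all curvatures equal $1$, so they tell the design nothing. This leads to a minimax statement. Consider schemes that, on each dataset of $\mathcal C_N$, are almost surely admissible and convergent to $\theta^*$. Let $\mathcal V_\alpha^{\rm curv}$ be the infimum of the numbers $V$ for which some such curvature-based scheme satisfies
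$$\limsup_{B\to\infty}B^\alpha\,\mathcal R(\theta(T_B))\le V\quad\text{almost surely, on each dataset of }\mathcal C_N .$$
Define $\mathcal V_\alpha^{\rm blind}$ in the same way.

**Corollary 1** (Optimality). *There are absolute constants $c_0,C_0>0$ such that, for every multiple $N\ge1/\nu$ of $8$,*
$$c_0N^2\le\mathcal V_4^{\rm curv}\le C_0N^2,\qquad c_0\le\mathcal V_2^{\rm blind}\le C_0 .$$
*Both upper bounds are attained by the reflected HTGD algorithm.*

In particular, leaving the Horvitz-Thompson weights does not improve the order. This applies, for instance, to integrating each unit's gradient flow exactly as in [10], which for least squares is a curvature-based instance of (3).

**Remark 2** (Scope). The lower bound concerns the iterates of (3). It does not cover averaged or extrapolated outputs, nor control variate methods such as [9], which converge linearly. It also does not cover designs that inspect the gradients or the iterates themselves. In dimension one, an order chosen with full knowledge of the data can converge exponentially fast [14]. Finally, all the rates above are limits for fixed $N$. We do not bound the number of passes needed before they take effect.

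## 5. Illustrative examples

### 5.1. A population of two units

Take $\psi_1(\theta)=\frac12(\theta-1)^2$ and $\psi_2(\theta)=(\theta+\frac12)^2$. Then $\theta^*=0$ and the curvatures are $1$ and $2$. Let the learning rate $\gamma$ be constant.

With equal probabilities, the cycle $(1,2,2,1)$ has the fixed point
$$\frac{\gamma^2(-1+6\gamma-4\gamma^2)}{1-(1-\gamma)^2(1-2\gamma)^2}=-\frac\gamma6+O(\gamma^2).$$
With the calibrated probabilities $(1/3,2/3)$, both steps contract by the same factor $r=1-3\gamma/2$. The cycle $(1,2,2,2,2,1)$ then has the fixed point
$$(1-r)^2\,\frac{1+r/2+r^2}{1+r^2+r^4}=\frac{15}8\gamma^2+O(\gamma^3).$$
Since $|g_1|=|g_2|$, the optimal probabilities of [4] are the equal ones. The best probabilities for fresh samples thus lose an order of accuracy in reflected cycles.

### 5.2. Linear logistic regression

Write $\eta_i(\theta)=1/(1+e^{-x_i^T\theta})$. The curvature is
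$$W_i(\theta)=\eta_i(\theta)\,(1-\eta_i(\theta))\,\|x_i\|^2,$$
which does not involve the label of unit $i$. Suppose that the $x_i$ are nonzero and that the maximum likelihood estimator exists and is unique. Then Assumptions 1 to 3 hold for $K$ large enough. For $\gamma_0>2/l$ and any starting point, the gap in log-likelihood is almost surely $O(B^{-4})$.

## 6. Conclusion

With fresh Poisson samples, auxiliary information improves HTGD by a constant factor. With coordinated samples, one curvature per unit takes the excess risk from $B^{-2}$ to $N^2B^{-4}$, and no admissible curvature-based scheme does better in the worst case. The relevant probabilities are those that solve a calibration equation, and they generally differ from the variance-minimizing ones. We leave open which richer auxiliary variables would permit higher exponents.

## Appendix A - Technical proofs

### Proof of Proposition 1

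Write step $j$ of the cycle as $\theta\mapsto\theta-\gamma f_j(\theta)$, for $1\le j\le2M$. Then $f_{2M+1-j}=f_j$ and $\sum_{j\le M}f_j=M\nabla\widehat L_N$. Below, $f_j$ and its derivatives are evaluated at $\theta^*$, and $\sigma_j=\sum_{i<j}f_i$.

The displacement before step $j$ is $-\gamma\sigma_j+\gamma^2\sum_{i<j}f_i'\sigma_i+O(\gamma^3)$. Since $\sum_jf_j=0$, Taylor's formula gives the final displacement
$$\gamma^2\sum_{i<j}f_j'f_i-\gamma^3R+o(\gamma^3),\qquad R=\sum_{i<j}f_j'f_i'\sigma_i+\frac12\sum_jf_j''[\sigma_j,\sigma_j].\tag{6}$$
By reflection, $\sum_{i<j}f_j'f_i=\sum_{i>j}f_j'f_i$. The sum over all pairs $(i,j)$ vanishes. Hence
$$\sum_{i<j}f_j'f_i=-\sum_{j\le M}f_j'f_j=-\frac M{N^2}\sum_{i,i'=1}^N\frac{\pi_{i,i'}}{\pi_i\pi_{i'}}H_ig_{i'}=-M\mu_\pi,$$
where the last equality uses $\sum_ig_i=0$. ∎

### Proof of Theorem 1

Put $\theta_k=\theta(t_k)$, $L_k=\widehat L_N(\theta_k)$ and $\delta_k=2M_k\gamma_k$. Both $\gamma_k$ and $\delta_k$ are of exact order $1/k$. Nonnegativity and the Lipschitz condition give $\|\nabla\psi_i\|^2=O(\psi_i)=O(\widehat L_N)$. Cycle lengths and the factors $1/(N\pi_i)$ are bounded. So the iterates of cycle $k$ stay within $O(\gamma_k\sqrt{L_k})$ of $\theta_k$, and
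$$\theta_{k+1}=\theta_k-\delta_k\nabla\widehat L_N(\theta_k)+O(\gamma_k^2\sqrt{L_k}).$$
It follows that
$$L_{k+1}\le(1+O(\gamma_k^2))L_k-\delta_k\|\nabla\widehat L_N(\theta_k)\|^2 .$$

Thus $L_k$ and $\theta_k$ are bounded, and $\sum_k\delta_k\|\nabla\widehat L_N(\theta_k)\|^2<\infty$. The gradient changes by $O(\delta_k)$ in cycle $k$ and $\sum_k\delta_k=\infty$, so the gradient tends to $0$. The steps also tend to $0$, so the limit set is connected. Being a subset of the finite set of stationary points, it is a single point. ∎

### Proof of Theorem 2

We use the following elementary fact. Let $A\succeq aI$ be symmetric with $a>0$, and let $\delta_k>0$ satisfy $\delta_k\to0$ and $\sum_k\delta_k=\infty$. Suppose that
$$x_{k+1}=\big(I-\delta_k(A+o(1))\big)x_k+\delta_kv_k+\xi_k,\tag{7}$$
where $\sum_k\xi_k$ converges. Then $\limsup\|x_k\|\le\limsup\|v_k\|/a$. Indeed, $\tilde x_k=x_k+\sum_{j\ge k}\xi_j$ satisfies
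$$\|\tilde x_{k+1}\|\le(1-\delta_k(a-o(1)))\|\tilde x_k\|+\delta_k(\|v_k\|+o(1)).$$

Let $d_k=\theta(t_k)-\theta^*$ and $\delta_k=2M_k\gamma_k$, and note that $\gamma_k/\gamma_{k+1}=1+\delta_k/\gamma_0$. Only finitely many lists can occur, so all Taylor remainders are uniform. For a fixed list, the Jacobian of the cycle map near $\theta^*$ is $I-\delta_k\nabla^2\widehat L_N+O(\gamma_k^2)$. Combining this with (6), we get on the event $\{d_k\to0\}$
$$d_{k+1}=\big(I-\delta_k(H+o(1))\big)d_k-\gamma_k^2\Big(\frac{M_k}N\Big)^2\sum_i\frac{H_ig_i}{m_{k,i}}-\gamma_k^3R_k+o(\gamma_k^3),\tag{8}$$
where $R_k$ is the vector $R$ of (6) for cycle $k$.

*Statement (ii).* Here $m_{k,i}=1$ and $M_k=N$. Take $A=H-I/\gamma_0$ and
$$x_k=d_k/\gamma_k+A^{-1}(2N)^{-1}\sum_iH_ig_i .$$
Then (7) holds with $v_k\to0$ and $\xi_k=0$, so $x_k\to0$.

*Statement (i).* We first bound the conditional mean $\bar R_k$ of $R_k$ given the past at time $t_k$. Write $M=M_k$ and $\lambda=K\Lambda$, which bounds the norms of $f_j$, $f_j'$ and $f_j''$. The vectors $f_1,\dots,f_M$ are a uniformly permuted family with sum zero. Each $\sigma_j$ is, up to sign, one of their partial sums.

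Distinct entries have nonpositive expected inner product, so $\mathbb E\|\sigma_j\|^2\le M\lambda^2$. Given the entries at one or two positions, the remaining entries are exchangeable and their sum has norm at most $2\lambda$. Every $\sigma_i$ then has conditional mean of norm at most $4\lambda$. It follows that $\|\mathbb Ef_j'f_i'\sigma_i\|\le4\lambda^3$, and therefore
$$\|\bar R_k\|\le9\lambda^3M_k^2 .$$

Next, let $\Gamma_k=\sum_ic_{k,i}H_ig_i$, so that $\|\Gamma_k\|\le NK^2\Lambda^2$. By step (b),
$$\Big(\frac{M_k}N\Big)^2\sum_i\frac{H_ig_i}{m_{k,i}}=\Gamma_{k+1}-\Gamma_k+\Big(\frac{M_k}N\Big)^2\sum_i\frac{H_ig_i}{w_{k,i}} .$$
By Assumption 3, the truncation at $K$ is eventually inactive and the last sum is $O(\|d_k\|)$. Its contribution to (8) can be absorbed in the term $o(1)\delta_kd_k$.

Consequently, $x_k=d_k/\gamma_k^2+\Gamma_k$ satisfies (7) with $A=H-2I/\gamma_0$ and
$$v_k=H\Gamma_k-\frac2{\gamma_0}\Gamma_{k+1}-\frac{\bar R_k}{2M_k}+o(1),\qquad\xi_k=-\gamma_k(R_k-\bar R_k).$$
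The $\xi_k$ are martingale differences bounded by a constant times $1/(k+1)$, so their series converges almost surely. Also $\limsup\|v_k\|\le C'N$, with $C'$ depending only on $K,\Lambda$ and $\gamma_0$. Hence $\limsup t_k^2\|d_k\|\le C''N$, with $C''$ depending also on $l$. The claim follows from $\mathcal R(\theta(t_k))\le(\Lambda/2+o(1))\|d_k\|^2$. ∎

### Proof of Proposition 2

For fixed $(a,b)$, the residues $U_i+a+bi$ are independent and uniform. This gives the Poisson law.

For $i\ne j$, the map $(a,b)\mapsto(U_i+a+bi,\ U_j+a+bj)$ is a bijection modulo $n$. So the frequencies in the list are exactly $\pi_{k,i}$ and $\pi_{k,i}\pi_{k,j}$. Since $\pi_{k,i}\ge1/n$, the proof of Theorem 1 applies, and $|c_{k,i}|\le n$.

By Proposition 1, the second-order term in (8) becomes $-\gamma_k^2(n/N)^2\sum_i(1/\pi_{k,i}-1)H_ig_i$. Near $\theta^*$,
$$\frac1{\pi_{k,i}}-1=c_{k+1,i}-c_{k,i}+\frac{\kappa}{W_i(\theta(t_k))}.$$
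The preceding proof now applies with $\Gamma_k=(n/N)^2\sum_ic_{k,i}H_ig_i$, using only that $R_k$ is bounded. ∎

### Proof of Corollary 1

On $\mathcal C_N$, Assumptions 1 to 3 hold with $\Lambda=2$, $l=1/8$ and $K=2$. Take $\gamma_0=32$ and $\tau=128$, which makes the weights admissible. Let $T_B$ be the largest $t_k\le B$. Theorems 1 and 2 give the upper bounds, with $K=1$ in the blind case.

For the lower bounds, fix the random seed. A curvature-based scheme then uses the same weights and output times throughout $\mathcal F(1)$, and a blind scheme does so throughout $\mathcal F(0.9)$. These families are finite, so Theorem 3 applies for almost every seed.

The error on the diagonal dataset is positive at every finite time, by (13) below. A finite value of $V$ therefore forces $T_B\to\infty$. Since $B(T_B)\le B$, and since a limit superior commutes with a finite maximum, the lower bounds follow. ∎

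## Appendix B - Lower bound analysis

We prove Theorem 3. Small samples with nonnegative weights force the iterates to oscillate. The main dataset converts the energy of these oscillations into a drift of constant sign, once labels are averaged out.

We write $X\lesssim X'$ for $X\le CX'$, where $C$ is an absolute constant independent of $\nu$. The constant $\nu\le1/16$ is taken sufficiently small. Convergence on the diagonal dataset requires a nonempty sample, so $1/N\le\nu$.

### B.1. Notation and moments

Time indices are written as subscripts $t$, $T$ or $0$, or omitted, while $\theta_1,\theta_2,\theta_3$ denote coordinates. For a sequence $x$, we write $x^+$ for its next term and $\Delta x=x^+-x$. Set
$$h=\sum_ia_i,\qquad u=(a_i-h/N)_{i\le N}.$$
Then $\|u\|_1\le2h$ and $(1-\nu)\sum_ia_i^2\le\|u\|^2\le\sum_ia_i^2\le h^2$.

Define the discounted sum $Gv$ of a sequence $v$ by
$$(Gv)_0=0,\qquad(Gv)^+=(1-h)\,Gv+v .$$
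The operator $G$ is positive and $Gh\le1$, so $\|G(hx)\|^2\le G(h\|x\|^2)$. The vector $y=Gu$ measures how unevenly the units have recently been used. Both $u$ and $y$ are deterministic, and their coordinates sum to zero.

Label the main dataset uniformly at random, and let $\mathbb E$ be the corresponding expectation. Call $\xi$ a *contrast* if it is a real function of the data point, bounded by $1$, with population mean zero. Let $\xi(i)$ be its value at unit $i$, and put $\langle\xi,v\rangle=\sum_i\xi(i)v_i$. This notation is applied entrywise to vectors and matrices.

**Lemma 1.** *Let $\xi,\xi',\xi''$ be contrasts. Let $v,v'\in\mathbb R^N$ have zero sum, and let the matrix $A$ have zero row and column sums. Then:*

*(a) $\mathbb E\langle\xi,v\rangle=0$ and $\mathbb E\langle\xi,v\rangle^2=\frac N{N-1}\mathbb E[\xi(1)^2]\,\|v\|^2$;*

*(b) $\mathbb E[\langle\xi,v\rangle\langle\xi',v'\rangle\langle\xi'',v'\rangle]=\chi\sum_iv_i(v_i')^2$, where $|\chi|\lesssim1$ and $\chi$ does not depend on $v,v'$;*

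*(c) $\mathbb E\big(\sum_{i,j}A_{ij}\xi(i)\xi'(j)\big)^2\lesssim\|A\|_{HS}^2+(\operatorname{Tr}A)^2$.*

*Proof.* Statement (a) is the usual variance formula for a random permutation.

A mixed moment of at most four contrasts is bounded by $1$ and depends only on which indices coincide. By Möbius inversion over set partitions, it is a linear combination, with bounded coefficients, of the indicators that the indices are constant on each block of a partition. Because of the zero sums, partitions with a singleton block contribute nothing.

In (b), only the partition with one block remains. In (c), the remaining terms are $(\operatorname{Tr}A)^2$, $\sum A_{ij}^2$, $\sum A_{ij}A_{ji}$ and $\sum A_{ii}^2$. ∎

For the main dataset, $\theta^*=0$ and $H=\operatorname{diag}(3\beta^2/8,\ 1/8,\ 1/2)$. The entries of $b=Yx$ and $D=xx^T-H$ are contrasts. For $j=1,2$, definition (5) gives
$$D_{33}=0,\qquad D_{3j}=\frac{b_j}{r_j},\qquad\frac{H_{jj}-1/4}{r_j}\ge\frac18,\qquad\mathbb E[b_j(1)^2]=\frac{p_j\beta_j^2r_j^2}4 .\tag{9}$$
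Recursion (3) reads
$$\Delta\theta=\langle b,u\rangle-P\theta,\qquad P=\sum_ia_ix_ix_i^T=hH+\langle D,u\rangle,\qquad0\preceq P\preceq hI .\tag{10}$$
The remainder $f=\theta-\langle b,y\rangle$ therefore satisfies
$$f^+=(1-h)f+(hI-P)\theta,\tag{11}$$
and hence
$$\|f^+\|^2\le(1-h)\|f\|^2+h\|\theta\|^2,\qquad\|\Delta f\|\le h(\|f\|+\|\theta\|).\tag{12}$$

### B.2. Consequences of convergence

On the diagonal dataset, let $J$ be the set of the $N/4$ units $(e_1,1)$. The distance to the minimizer at time $T$ is
$$\varepsilon_T=\prod_{t<T}\Big(1-\sum_{i\in J}a_i(t)\Big)>0 .\tag{13}$$
Since $\varepsilon_T\to0$, we have $\sum_th_t=\infty$.

On every relabelling of the main dataset, $\theta\to0$, so $f\to0$ by (12). Thus $\langle b,y\rangle\to0$, and Lemma 1(a) gives $y\to0$. At each time some unit $i$ is not sampled, and for that unit $\Delta y_i=-h(1/N+y_i)$. Hence $h\to0$.

From some time on, we therefore have $h\le1/N$, $\|y\|_1\le1/(2N)$, and $\|\theta\|\le1$ for all labellings. Move the time origin there and restart $G$, redefining $y$ and $f$ accordingly. The new $y$ differs from the old one by at most $1/(2N)$ in $\ell_1$ norm. Relations (10) to (12) still hold, and at all times
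$$h\le1/N,\qquad\|y\|_1\le1/N,\qquad\|\theta\|\le1 .\tag{14}$$
In particular, $\Delta y=u-hy$ has norm at most $2h$. Discarding the initial steps can only lower $B(T)$.

Fix $T$. For scalar sequences $v$ and vector sequences $x$, define
$$\rho_t=\prod_{s=t}^{T-1}\Big(1-\frac{h_s}2\Big),\qquad\mathcal S(v)=\sum_{t<T}\rho_{t+1}\mathbb Ev_t,\qquad\mathcal N(x)^2=\mathbb E\|x_T\|^2+\tfrac12\mathcal S(h\|x\|^2).$$
The map $\mathcal N$ is a Hilbert seminorm. Telescoping gives
$$\mathcal S(\Delta v+hv/2)=\mathbb Ev_T-\rho_0\mathbb Ev_0 .\tag{15}$$
Applied to $\|x\|^2$, this yields
$$\mathcal N(x)^2=\rho_0\mathbb E\|x_0\|^2+\mathcal S(\Delta\|x\|^2+h\|x\|^2).\tag{16}$$
Applied to $Gv$, it yields
$$\mathbb E(Gv)_T+\tfrac12\mathcal S(h\,Gv)=\mathcal S(v),\qquad\text{whence}\qquad\mathcal N(G(hx))\le\sqrt2\,\mathcal N(x).\tag{17}$$

Define the energy $\mathcal E=\mathcal N(\theta)^2+\rho_0$. By (12) and (16), $\mathcal N(f)^2\le2\mathcal E$. By Lemma 1(a),
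$$\mathcal N(y)\lesssim\mathcal N(\langle b_2,y\rangle)\lesssim\sqrt{\mathcal E}.\tag{18}$$

### B.3. Small samples force oscillations

**Lemma 2.** *We have $N\,\mathcal S(\sum_ia_i^3)\lesssim\mathcal E$ and $\mathcal S(h\|u\|^2)+\mathcal S(h\|\Delta y\|^2)\lesssim\nu\mathcal E$.*

*Proof.* Let $\Psi=\sum_iy_i^3$. By (14), $|\Psi|\le\|y\|^2/N$. So (15) and (18) give
$$|\mathcal S(\Delta\Psi)|+\mathcal S(h|\Psi|)\lesssim\mathcal E/N .\tag{19}$$

Write $y_i^+=y_i-d_i+a_i$, where $d_i=h(1/N+y_i)\in[0,2h/N]$. For real $v$ and $a,d\ge0$,
$$(v+a)^3-v^3\ge a^3/4,\qquad v^3-(v-d)^3\le5dv^2+3d^3 .$$
Summing over the units, we obtain
$$\frac14\sum_ia_i^3\le\Delta\Psi+\frac{10h\|y\|^2}N+\frac{24h^3}{N^2}.$$
By Hölder's inequality, $h^3\le(\nu N)^2\sum_ia_i^3$, so the last term is at most $\frac18\sum_ia_i^3$. The first claim now follows from (18) and (19).

For the second claim, Chebyshev's sum inequality gives $h\|u\|^2\le h\sum_ia_i^2\le\nu N\sum_ia_i^3$. In addition, $\|\Delta y\|^2\le2\|u\|^2+2\|y\|^2/N^2$. ∎

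### B.4. The interaction terms are small

**Lemma 3.** *Let $\xi$ be a contrast and $\eta=\langle\xi,u\rangle$.*

*(a) If $x$ is a coordinate of $\langle b,y\rangle$, of $f$ or of $\theta$, then $\mathcal N(G(\eta x))^2\lesssim\nu\mathcal E$.*

*(b) For all $j,k\in\{1,2,3\}$, we have $|\mathcal S(\eta\,\theta_j\theta_k)|\lesssim\sqrt\nu\,\mathcal E$.*

*Proof.* We use summation by parts in the following form. If $V=Gv$, then
$$vx=\Delta(Vx)+hVx-V^+\Delta x .\tag{20}$$

(a) First let $x=\langle b_j,y\rangle$. Then $G(\eta x)=\sum_{i,i'}A_{ii'}\xi(i)b_j(i')$, where $A=G(uy^T)$ has zero row and column sums.

Since $|u_i|\le u_i+2h/N$, we have $G|u_i|\le y_i+2/N\le3/N$. The Cauchy-Schwarz inequality, applied to each row, gives
$$\|A\|_{HS}^2\le\sum_iG(|u_i|)\,G(|u_i|\,\|y\|^2)\le\frac6N\,G(h\|y\|^2).$$
For the trace, the identity $2u^Ty=\Delta\|y\|^2+2h\|y\|^2-\|\Delta y\|^2$ yields
$$2\operatorname{Tr}A=\|y\|^2+G(h\|y\|^2)-G(\|\Delta y\|^2).$$
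Using $\|y\|\le1/N$ and $\|\Delta y\|\le2h$, we get
$$(\operatorname{Tr}A)^2\lesssim N^{-2}\|y\|^2+N^{-2}G(h\|y\|^2)+G(h\|\Delta y\|^2).$$
Lemma 1(c), (17), (18) and Lemma 2 give the claim for this $x$.

Next let $x=f_j$ and $V=G\eta=\langle\xi,y\rangle$, so that $|V|\le1/N$. By (20),
$$G(\eta f_j)=Vf_j-G(V^+\Delta f_j).$$
By (12) and (17), its seminorm is $\lesssim\sqrt{\mathcal E}/N$. The case $x=\theta_j$ follows by addition.

(b) Decompose
$$\theta_j\theta_k=\theta_jf_k+\langle b_k,y\rangle f_j+\langle b_j,y\rangle\langle b_k,y\rangle .$$

The first two terms have the form $xf_m$, with $x$ as in (a). Put $V=G(\eta x)$. By (20) and (15),
$$\mathcal S(\eta xf_m)=\mathbb E(Vf_m)_T+\tfrac12\mathcal S(hVf_m)-\mathcal S(V^+\Delta f_m).$$
We have $|V^+|\le|V|+2|x|/N$. By (12) and the Cauchy-Schwarz inequality, the right-hand side has absolute value
$$\lesssim\big(\mathcal N(V)+\sqrt{\mathcal E}/N\big)\sqrt{\mathcal E}\lesssim\sqrt\nu\,\mathcal E .$$

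By Lemma 1(b), the third term contributes $\chi\,\mathcal S(\sum_iu_iy_i^2)$. Since $u=\Delta y+hy$,
$$3\sum_iu_iy_i^2=\Delta\Psi+3h\Psi-3\sum_iy_i(\Delta y_i)^2-\sum_i(\Delta y_i)^3 .$$
The first two terms are controlled by (19). The last two are bounded in absolute value by $6h\|y\|\|\Delta y\|+2h\|\Delta y\|^2$. The Cauchy-Schwarz inequality, (18) and Lemma 2 complete the proof. ∎

The first two coordinates $z=(\theta_1,\theta_2)$ control the whole energy.

**Lemma 4.** *For $\nu$ small enough, $\mathcal E\lesssim\mathcal N(z)^2+\rho_0$.*

*Proof.* By (10),
$$\theta=\langle b,y\rangle+(I-H)\,G(h\theta)+\zeta,\qquad\zeta_t=\theta_0\prod_{s<t}(1-h_s)-G(\langle D,u\rangle\theta)_t .$$
By (16) and Lemma 3(a), $\mathcal N(\zeta)^2\lesssim\rho_0+\nu\mathcal E$.

Recall that $H$ is diagonal. The second coordinate of this identity, with (17) and (18), gives $\mathcal N(y)\lesssim\mathcal N(z)+\mathcal N(\zeta)$. Since $H_{33}=1/2$, the third coordinate gives
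$$\mathcal N(\theta_3)\le C\,\mathcal N(y)+\mathcal N(\theta_3)/\sqrt2+\mathcal N(\zeta).$$
Hence $\mathcal E\lesssim\mathcal N(z)^2+\rho_0+\nu\mathcal E$, and the last term can be absorbed. ∎

### B.5. Proof of Theorem 3

Consider
$$Q=\theta_3+\frac{\theta_1^2}{2r_1}+\frac{\theta_2^2}{2r_2}.$$
By (9) and (10),
$$\Delta\theta_3+\frac h2\theta_3=\langle b_3,u\rangle-\sum_{j=1}^2\frac{\langle b_j,u\rangle\theta_j}{r_j}.$$
The last sum cancels against the corresponding terms in the increments of $\theta_j^2/(2r_j)$. This leaves the exact identity
$$\Delta Q+\frac h2Q=\langle b_3,u\rangle-\sum_{j=1}^2\frac1{r_j}\Big\{\Big(H_{jj}-\frac14\Big)h\theta_j^2+\theta_j\big(\langle D,u\rangle\theta\big)_j-\frac12(\Delta\theta_j)^2\Big\}.$$

Apply $\mathcal S$ to both sides. By (15), the left-hand side becomes $\mathbb EQ_T-\rho_0\mathbb EQ_0$. The terms on the right are treated as follows.

- The term $\langle b_3,u\rangle$ has mean zero.
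- By (9), the terms in $h\theta_j^2$ contribute at most $-\frac18\mathcal S(h\|z\|^2)$.
- By Lemma 3(b), the terms involving $D$ contribute $O(\sqrt\nu\,\mathcal E)$.
- By (10), $|(\Delta\theta_j)^2-\langle b_j,u\rangle^2|\le2h|\langle b_j,u\rangle|\,\|\theta\|+h^2\|\theta\|^2$. By Lemmas 1(a) and 2, replacing $(\Delta\theta_j)^2$ with $\langle b_j,u\rangle^2$ therefore costs $O(\sqrt\nu\,\mathcal E)$. Moreover, by (9),
$$\sum_{j=1}^2\frac{\mathbb E\langle b_j,u\rangle^2}{2r_j}=\frac N{N-1}\,\frac{\|u\|^2}8\sum_{j=1}^2p_j\beta_j^2r_j\le-\frac{1-\beta^2}{32}\|u\|^2 .$$

Altogether,
$$\frac18\mathcal S(h\|z\|^2)+\frac{1-\beta^2}{32}\mathcal S(\|u\|^2)\le\rho_0\mathbb EQ_0-\mathbb EQ_T+C\sqrt\nu\,\mathcal E .$$
By (14), $|Q|\le3\|\theta\|$ and $\|z_T\|^2\le\|\theta_T\|$. Lemma 4 now allows us to absorb the last term, once $\nu$ is fixed small enough:
$$\mathcal E+(1-\beta^2)\,\mathcal S(\|u\|^2)\lesssim\mathbb E\|\theta_T\|+\rho_0 .\tag{21}$$

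We next bring in the budget. For large $T$, we have $\mathcal S(\sum_ia_i)=2(1-\rho_0)\ge1$. This sum has at most $B(T)$ nonzero terms, and $\rho_t\le1$. Hölder's inequality gives
$$\mathcal S\Big(\sum_ia_i^3\Big)\ge B(T)^{-2},\qquad\mathcal S\Big(\sum_ia_i^2\Big)\ge B(T)^{-1}.$$
Combining these bounds with Lemma 2 and (21), we obtain
$$\frac N{B(T)^2}+\frac{1-\beta^2}{B(T)}\lesssim\mathbb E\|\theta_T\|+\rho_0 .\tag{22}$$

It remains to remove $\rho_0$. Let $\Sigma_T=\sum_{t<T}h_t$, which tends to infinity, and note that $\rho_0\le e^{-\Sigma_T/2}$. From $u=\Delta y+hy$ and (14),
$$\sum_{t<T}\sum_{i\in J}a_i(t)\le\Big(\frac14+\frac1N\Big)\Sigma_T+\frac1N .$$
We have $N\ge16$, and $1-v\ge e^{-16v/15}$ for $0\le v\le1/16$. So (13) gives $\varepsilon_T\ge c'e^{-\Sigma_T/3}$, where $c'>0$ accounts for the discarded steps and does not depend on $T$. Thus $\rho_0=o(\varepsilon_T)$.

The right-hand side of (22) is therefore at most $(1+o(1))\max_{\mathcal F(\beta)}\|\theta(T)-\theta^*\|$. Since $\mathcal R(\theta)\ge\|\theta-\theta^*\|^2/16$ on $\mathcal C_N$, both assertions follow. ∎
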